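# The Optimal Convergence Rate of Independent Policy Gradient in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov potential games (MPGs) model coordination among agents who share a state. How many episodes do independent learners need in order to approach a Nash policy? Would a central coordinator need fewer? We determine the exponent in both cases. We give a stochastic policy gradient rule, run simultaneously by all agents with one episode per iteration, whose average Nash gap over $T$ episodes is $\tilde O(T^{-1/3})$ with high probability. It therefore reaches an $\epsilon$-Nash policy within $\tilde O(1/\epsilon^3)$ episodes, with polynomial dependence on the other parameters. Conversely, every algorithm, centralized or not, needs $\tilde\Omega(1/\epsilon^3)$ episodes, already in identical-interest games with three states, two actions per agent and polylogarithmically many agents.

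## 1 Introduction

Policy gradient methods are well understood in single-agent reinforcement learning [1]. With several agents, the environment of each one changes as the others learn, and convergence requires structure. Leonardos, Overman, Panageas and Piliouras [17] studied one such structure, the *Markov potential game*, in which a single function records the gain from every unilateral change of policy. Their main theorem shows that independent policy gradient reaches an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ iterations with exact gradients, and in $O(1/\epsilon^5)$ iterations when each gradient is estimated from one episode. This paper concerns the second statement.

**Model and Informal Statement of Results.** We keep the sampling model of [17]. In each iteration the agents play one episode with their current policies. Each agent sees the states, its own actions and its own rewards, and then all agents update at once. We ask:

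> *What is the best exponent of $1/\epsilon$ that is compatible with polynomial dependence on the number of agents, and can independent policy gradient attain it?*

The exponent is $3$. It is attained by a rule that we call *quantized policy gradient* (QPG). All agents run the same rule, use only private randomness, and remember nothing but their current policy.

**Theorem 1.1 (Convergence of Policy Gradient (Informal)).** *If all agents in an MPG run QPG for $T$ episodes, then with high probability the average Nash gap of their policies is $\tilde O(T^{-1/3})$. In particular, they reach an $\epsilon$-Nash policy within $\tilde O(1/\epsilon^3)$ episodes.*

**Theorem 1.2 (Optimality (Informal)).** *There are MPGs with $O(\log^6(1/\epsilon))$ agents, and all other parameters constant, in which any algorithm needs $\tilde\Omega(1/\epsilon^3)$ episodes to find a possibly randomized $\epsilon$-Nash policy. The rate $T^{-1/3}$ is optimal in the same sense.*

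The formal statements are Theorems 4.3 and 5.4. In the notation of Section 2, the number of episodes in [17] is improved from

$$O\!\left(\frac{n^8S^4A^9D^4}{(1-\gamma)^{23}\epsilon^5}\right)\qquad\text{to}\qquad \tilde O\!\left(\frac{n^5S^4A^6D^3}{(1-\gamma)^{13}\epsilon^3}\right).$$

The dependence on the inverse failure probability also drops from polynomial to logarithmic. QPG differs from the Euclidean projected update of [17], and we claim no new bound for that update or for exact gradients.

**Technical Overview.** The usual analysis takes steps so small that the potential increases despite the noise. QPG takes steps of size about $\epsilon$, and the noise then acts as a temperature of order $\epsilon$. The policies form a Markov chain that is nearly reversible for a Gibbs measure. We do not need this chain to mix. Instead we prove, through two discrete Hardy inequalities, that a step spent at a policy with gap $g\gg\epsilon$ contracts an $L^2$ norm by $\exp(-\tilde\Omega(\epsilon g))$. The initial condition contributes only a factor $\exp(\tilde O(1/\epsilon))$, so the gaps sum to $\tilde O(\epsilon^{-2}+\epsilon T)$.

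Two features spoil reversibility. The update is linear in the reward, whereas detailed balance asks for an exponential. We compensate with a cubic correction to the Gibbs measure. The agents also learn from the same episode, so their moves are correlated. We control this by summation by parts.

For the lower bound we hide a path of about $1/\epsilon$ stages in a cube of logarithmic dimension. Passing a stage requires a random key, and the signal about this key has size about $\epsilon$. Each stage thus costs about $1/\epsilon^2$ episodes. The main work is to exclude mixed approximate equilibria before the last stage.

**Other works on MPGs.** For independent learning, the sample bounds include $\epsilon^{-6}$ [23], $\epsilon^{-5}$ [8] and $\epsilon^{-4.5}$ [20]. For the average Nash gap, also called Nash regret, Dong, Wang and Yu [9] obtain $T^{-1/5}$. Etesami obtains $\tilde O(T^{-1/4})$ with episodic sampling [10] and $\tilde O(T^{-1/5})$ along a single trajectory [11]. His bounds have additive residual terms, but they cover approximate potentials and avoid the coefficient $D$, which ours do not.

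The closest result is by Song, Mei and Bai [22]. They find an $\epsilon$-Nash policy of a finite-horizon MPG in $\tilde O(\epsilon^{-3})$ episodes, with better dependence on the other parameters than ours. Their agents take turns, one exploring while the rest stay fixed. Running their method and then committing to its output gives an average gap of order $T^{-1/4}$. Their lower bound is $\Omega(\epsilon^{-2})$, for pure equilibria. Theorem 1.2 closes this gap in the exponent. Theorem 1.1 shows that coordination does not improve the exponent, which answers a question raised in [15]. The rate $\epsilon^{-2}$ is attainable if one pays for the size of the joint action space [19], so the number of agents in Theorem 1.2 has to grow.

Several ingredients have precedents. QPG is a Moran-type process [21] whose drift is the replicator dynamics, as in [6]. Gibbs measures for learning in potential games go back to Blume [5], and stationarity guarantees without mixing appear in [4] for Langevin dynamics. Bounding a sum along a chain by the norm of a tilted operator is a classical method; see [18]. The monotonicity in Lemma 3.2 is a form of the line theorem of [7]. Hidden paths surrounded by a reverse flow come from [12, 13], and Babichenko and Rubinstein [3] used path embeddings to prove hardness of mixed equilibria in potential games. Chains of stages slowed down by noise are used in [2].

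## 2 Preliminaries

**Markov games.** There are $n$ agents and $S$ states. Each agent has at most $A$ actions and receives rewards $r_{i,t}\in[-1,1]$. The discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho$ has full support. We write

$$H=\frac1{1-\gamma},\qquad J=nSA .$$

An *episode* starts at $s_0\sim\rho$ and stops after each step with probability $1-\gamma$. Its last step is denoted by $\tau$. The symbol $\lesssim$ hides absolute constants.

**Policies and Value Functions.** For a profile $\pi$ of stationary policies, let $V^i(\pi)$ be the expected discounted reward of agent $i$ from $\rho$. This is also its expected total reward in an episode. Let $Q_i^\pi(s,a)\in[-H,H]$ be its value when play starts at $s$, its first action is $a$, and all other actions follow $\pi$.

Put $v^\pi(s)=\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)\ge\rho(s)$, the expected number of visits to $s$ in an episode. The *distribution mismatch coefficient* is $D=\max_{\pi,s}v^\pi(s)/(H\rho(s))$. The performance difference lemma [16, 1] states that, for $\pi'=(\pi_i',\pi_{-i})$,

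$$V^i(\pi')-V^i(\pi)=\sum_s v^{\pi'}(s)\sum_a\big(\pi'_i(a|s)-\pi_i(a|s)\big)Q_i^\pi(s,a).\tag{1}$$

**Definition 1 (Nash gap).** Let $\mathrm{Gap}(\pi)=\max_i\max_{\pi_i'}\big[V^i(\pi_i',\pi_{-i})-V^i(\pi)\big]$. The profile $\pi$ is an *$\epsilon$-Nash policy* if $\mathrm{Gap}(\pi)\le\epsilon$.

This is the quantity bounded in the proofs of [17]. A best response is optimal from all states at once, so the gain from a fixed initial state $s$ is at most $\mathrm{Gap}(\pi)/\rho(s)$.

**Definition 2 (Markov potential game).** The game is an MPG if some function $\Phi$ satisfies $\Phi(\pi')-\Phi(\pi)=V^i(\pi')-V^i(\pi)$ whenever $\pi$ and $\pi'$ differ only in the policy of agent $i$.

The definition in [17] requires this for every initial state, which implies ours. Changing one agent at a time shows that $\max\Phi-\min\Phi\le2nH$.

**Quantized Policy Gradient.** Fix an integer $N\ge2JH$ and a sufficiently small absolute constant $c_0>0$. Set

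$$L=\lceil H\log N\rceil,\qquad \beta=\frac{c_0}{\sqrt{JH}},\qquad p=\frac{c_0}{nA}.$$

Agent $i$ stores integers $k_{isa}\ge1$ with $\sum_ak_{isa}=N$, and plays $\pi_i(a|s)=k_{isa}/N$. After each episode, every agent $i$ does the following with private randomness.

1. Draw a state $s$, a time $t\in\{0,\dots,L-1\}$ and a sign $\sigma\in\{\pm1\}$ uniformly. Draw actions $c,c'$ independently from $\pi_i(\cdot|s)$.
2. If $t\le\tau$ and $s_t=s$, replace $c$ by the action that $i$ played at time $t$, and put $Z_i=\sigma r_{i,\tau}$. Otherwise put $Z_i=0$.
3. Let $(a,b)=(c,c')$ if $\sigma=1$, and $(a,b)=(c',c)$ otherwise. With probability
$$p\Big(1-\frac1{k_{isb}}\Big)\frac{1+\beta Z_i}{2},$$
transfer one unit from $k_{isb}$ to $k_{isa}$.

The analysis uses the abbreviations

$$\lambda=\frac pS=\frac{c_0}J,\qquad \kappa=\frac{\beta}{2LH},\qquad\theta=\frac HN\le\frac1{2J}.$$

## 3 Structural Properties of the Dynamics

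Let $\mathcal X$ be the set of count vectors $k$, which we identify with policy profiles. A *move* $e=(i,s,a,b)$, with $a\ne b$, transfers one unit from $k_{isb}$ to $k_{isa}$. Its result is $k+e$ and its reverse is $-e$. When $e$ is understood we drop the indices $i,s$. Define

$$q_e(k)=\frac{k_a(k_b-1)}{N^2},\qquad u_e(k)=\kappa N\big(\Phi(k+e)-\Phi(k)\big).$$

We have $q_e(k)=0$ exactly when $k+e\notin\mathcal X$. In that case we set $u_e(k)=0$, and terms weighted by $q_e(k)$ are read as zero. For feasible moves, $q_{-e}(k+e)=q_e(k)$ and $u_{-e}(k+e)=-u_e(k)$. Moreover,

$$\sum_{e\text{ of agent }i}q_e\le S,\qquad \sum_e|q_e-q_{-e}|\le\frac{2J}N.\tag{2}$$

**The expected update.** Let $v_L^k(s)=\sum_{t<L}\gamma^t\Pr^k(s_t=s)$ and $G_{isa}(k)=\kappa\,v_L^k(s)\,Q^k_i(s,a)$. This is a truncated and rescaled policy gradient.

**Lemma 3.1 (Drift and Sensitivity).** *Agent $i$ makes the move $e=(i,s,a,b)$ with probability $\lambda q_e(1+G_a-G_b)/2$. Each $G_{isa}$ has absolute value at most $\beta/2$ and changes by at most $\beta\theta$ under any one move. For feasible $e$,*

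$$|u_e|\le\beta,\qquad |u_e-(G_a-G_b)|\le2\beta\theta .$$

Thus the expected change of $\pi_i(a|s)$ is $\frac\lambda N\big[\pi_a\big(G_a-\sum_b\pi_bG_b\big)+O(A/N)\big]$. The leading term is the policy gradient in replicator form.

**The potential along a line.** A *line* is the subset of $\mathcal X$ obtained by varying two counts $k_{isa},k_{isb}$ with their sum $M$ fixed. We index its points by $j=k_{isa}\in\{1,\dots,M-1\}$. For $j\le M-2$, let $u_j$ be the value of $u_{(i,s,a,b)}$ at the point $j$.

**Lemma 3.2 (Regularity along Lines).** *On each line the $u_j$ have a common sign, and $|u_{j-1}|\le(1+2\theta)|u_j|$.*

**Measuring the distance from equilibrium.** Put

$$W(k)=\sum_e\frac{k_b-1}{N^2}\,(u_e)_+,\qquad m(k)=J\theta+\sum_eq_e|u_e| .$$

The first function controls the Nash gap. The second will control the error terms.

**Lemma 3.3 (Gradient Domination).** $\mathrm{Gap}(k)\le DH\big(NW(k)/\kappa+2nA\theta\big)$.

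Both functions are dominated by one quadratic form. For $h:\mathcal X\to\mathbb R$, let

$$\varrho_e=\sqrt{\frac{1+u_e}{1-u_e}},\qquad \mathcal E(h)=\sum_{k,e}q_e(k)\big(h(k+e)-\varrho_e(k)h(k)\big)^2,\qquad \mathcal N(h)=JA\theta^2\sum_kh(k)^2 .$$

**Lemma 3.4 (Hardy Inequalities).** *For every $h$,*

$$\sum_kW h^2\lesssim\mathcal E(h)+\mathcal N(h),\qquad \sum_km^2h^2\lesssim J\big(\mathcal E(h)+\mathcal N(h)\big).$$

The four lemmas are proved in Appendix A.

## 4 Convergence of Policy Gradient in Markov Potential Games

By Lemma 3.1, detailed balance for single moves asks for a measure whose ratio across $e$ is about $\varrho_e^2$. The next lemma provides one.

**Lemma 4.1 (Reference Measure).** *There is $F:\mathcal X\to\mathbb R$ with $\max F-\min F\lesssim\kappa NnH$ whose defects*

$$\zeta_e(k)=F(k+e)-F(k)-2\log\varrho_e(k)$$

*satisfy $|\zeta_e|\lesssim c_0^2$ and $\sum_eq_e\zeta_e^2\lesssim c_0^4\,m^2/J$. The implied constants do not depend on $c_0$.*

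Let $\mu=\exp F$ and $\|f\|^2=\sum_k\mu(k)f(k)^2$. Let $(\mathsf Pf)(k)=\mathbb E[f(k^{(1)})\mid k^{(0)}=k]$ be the transition operator of one simultaneous QPG iteration.

**Lemma 4.2 (Contraction).** *If $c_0$ is small enough, there are absolute constants $c_1,C_1>0$ such that, for every $f$,*

$$\|\mathsf Pf\|^2\le\sum_k\mu(k)f(k)^2\big(1-2c_1\lambda W(k)+2C_1\lambda JA\theta^2\big).$$

Both lemmas are proved in Appendix B. From now on $c_0$ is fixed.

**Theorem 4.3 (Formal Theorem 1.1).** *Let $\Gamma=DAJ^{3/2}H^{11/2}$. Suppose that all agents in an MPG run QPG with $N\ge2JH$ from any initial counts. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\mathrm{Gap}(\pi^{(t)})\lesssim\frac{\Gamma\log N}{N}\left(1+\frac{N^2\big(J\log N+\log\frac1\delta\big)}{T}\right)+\frac{nJDH^2N^2}{T}.\tag{3}$$

*In particular:*

*(a) For $N=\lceil\max\{T^{1/3},2JH\}\rceil$, the average gap is at most $\mathrm{poly}(J,H,D)\cdot\tilde O(T^{-1/3})$.*

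*(b) For $\epsilon\in(0,1)$ and a suitable $N=\tilde\Theta(\Gamma/\epsilon)$, the average gap is at most $\epsilon$ after*

$$T=\tilde O\left(\frac{n^5S^4A^6D^3}{(1-\gamma)^{13}\epsilon^3}+\frac{\Gamma^2\log(1/\delta)}{\epsilon^2}\right)$$

*episodes. Hence some $\pi^{(t)}$ with $t\le T$ is an $\epsilon$-Nash policy.*

*Proof.* Define $\mathsf Mf=\mathsf P\big(\exp(c_1\lambda W)f\big)$. Lemma 4.2 and $1+x\le\exp x$ give $\|\mathsf Mf\|\le\exp(C_1\lambda JA\theta^2)\|f\|$. By the Markov property,

$$\mathbb E\exp\Big(c_1\lambda\sum_{t=1}^TW(k^{(t)})\Big)=(\mathsf M^T\mathbf 1)(k^{(0)})\le\exp(C_1\lambda JA\theta^2T)\,\frac{\|\mathbf 1\|}{\sqrt{\mu(k^{(0)})}} .$$

Since $|\mathcal X|\le N^J$, Lemma 4.1 bounds the logarithm of the last fraction by $O(\kappa NnH+J\log N)$. Markov's inequality and $1/\lambda\lesssim J$ now give, with probability at least $1-\delta$,

$$\sum_{t=1}^TW(k^{(t)})\lesssim JA\theta^2T+J\Big(\kappa NnH+J\log N+\log\frac1\delta\Big).$$

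Insert this in Lemma 3.3, and use $\theta=H/N$ and $1/\kappa\lesssim J^{1/2}H^{5/2}\log N$. This proves (3), and (a) follows by substitution.

For (b), choose $N$ so that $\Gamma\log N/N$ is a small multiple of $\epsilon$. Then take $T$ to be a large multiple of $N^2\big(nJDH^2/\epsilon+J\log N+\log\frac1\delta\big)$. ∎

## 5 A Matching Lower Bound

Symbols introduced in this section are local to it and to Appendix C. Here $\|\cdot\|$ is the $\ell_1$ norm.

**The hidden path.** Let $b$ be a large integer, $K=2^b$ and $d=11b+1$. Divide the coordinates of $[0,1]^d$ into a *clock* of length $b+1$ and two *registers*, numbered $0$ and $1$, of length $5b$ each.

Fix distinct clock values $g_0,\dots,g_K\in\{0,1\}^{b+1}$ such that consecutive values differ in one bit, as in a Gray code. Draw independent uniform keys $w_1,\dots,w_K\in\{0,1\}^{5b}$, and put $w_{-1}=w_0=0$. Let $c_t$ be the vertex with clock $g_t$, with $w_t$ in register $t\bmod2$, and with $w_{t-1}$ in the other register.

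For $1\le t\le K$, let $E_t$ be the face through $c_{t-1}$ whose free coordinates are register $t\bmod 2$ and the bit in which $g_{t-1}$ and $g_t$ differ. Then $c_{t-1},c_t\in E_t$. Because of the clock, non-consecutive faces are at distance at least $1$, and $c_0$ is at distance at least $1$ from $E_t$ for $t\ge2$.

Let $\delta_t(x)$ be the distance from $x$ to $E_t$. We say that $x$ *sees* $t$ if $\delta_t(x)<1/2$. A point sees at most two indices, and these are consecutive. If $x$ sees $t$, then its register $(t-1)\bmod 2$ rounds to $w_{t-1}$.

**The potential.** Let $U=\{x:\min_t\delta_t(x)\le0.1\}$ and $R^0(x)=-\|x-c_0\|$. For $x\in U$, with maxima over the indices that $x$ sees, put

$$R^+(x)=\max_t\big[\,td-\|x-c_t\|-100d\,(\delta_t(x)-0.1)_+\big],$$

$$R^-(x)=\max_t\big[-(t-1)d-\|x-c_{t-1}\|-100d\,(\delta_t(x)-0.1)_+\big].$$

Outside $U$, put $R^+=0$ and $R^-=R^0$. The function $R^+$ slopes forward along the path and $R^-$ slopes backward. Everywhere,

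$$-Kd\le R^-\le R^0\le0\le R^+\le Kd .$$

Let $\chi_\alpha$ equal $1$ on $[0,\alpha]$, equal $0$ on $[2\alpha,\infty)$, and be linear in between. For $z=(x,y)\in[0,1]^d\times[0,1]$, define

$$\Lambda(z)=\chi_{0.1}(y)R^0(x)+\big(1-\chi_{0.1}(y)\big)R^-(x)+y\big(2\chi_{0.01}(\|x-c_0\|)-1\big),$$

$$\psi_1(x)=1-\prod_t\big(1-\chi_{0.01}(\delta_t(x))\big),\qquad\psi_2(y)=\chi_{0.1}(1-y),\qquad\psi=\psi_1\psi_2,$$

$$f=(1-\psi)\Lambda+\psi\,(R^++K).$$

Then $|f|\le2Kd$. We say that $z$ sees $t$ if $x$ does. Away from the path, ascent of $f$ leads down to $y=0$ and then to $c_0$. From there it leads up to large $y$, and then along the path.

**Lemma 5.1 (Robust Ascent).** *Let $r=1/(3.2\cdot10^6d)$, and suppose that $\bar z$ does not see $K$. There are a coordinate $j$ and an endpoint $\omega\in\{0,1\}$ with $|\bar z_j-\omega|\ge1/(200d)$ such that, throughout the ball of radius $r$ around $\bar z$ in the cube, $f$ increases at rate at least $1/2$ as $z_j$ moves toward $\omega$.*

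**The game.** There are $d+1$ teams of $M=Cd^5$ agents each, where $C$ is a large integer constant. Every agent has actions $0$ and $1$. For a joint action $\mathbf a$, let $z(\mathbf a)\in[0,1]^{d+1}$ list the team averages.

The states are $s_\circ,s_+,s_-$. All agents receive $0$ at $s_\circ$ and $\pm1$ at $s_\pm$. The states $s_\pm$ are absorbing, and from $s_\circ$ the game moves to $s_\pm$ with probability

$$\frac12\Big(1\pm\frac{f(z(\mathbf a))}{4Kd}\Big).$$

Take $\gamma=1/2$ and $\rho$ uniform, so that $D\le3$. The rewards are identical, so this is an MPG from every initial state. The common value is $V(\pi)=\mathbb E f(z(\mathbf a))/(12Kd)$, where $\mathbf a\sim\pi(\cdot|s_\circ)$. Write $\bar z(\pi)=\mathbb E z(\mathbf a)$.

**Lemma 5.2 (No Early Equilibria).** *If $\bar z(\pi)$ does not see $K$, then $\mathrm{Gap}(\pi)\ge c_2/(Kd^7)$, for an absolute constant $c_2>0$.*

**Lemma 5.3 (Slow Progress).** *Suppose that an algorithm adaptively queries $K^3/16$ points $z$ of the cube, and receives for each a fresh random sign with mean $f(z)/(4Kd)$. Then the probability that some query sees $K$ is at most $1/4$.*

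The three lemmas are proved in Appendix C.

**Theorem 5.4 (Formal Theorem 1.2).** *There is an absolute constant $c>0$ with the following property. Consider any algorithm that controls all agents and observes entire episodes. Restrict attention to identical-interest games with $S=3$, $A=2$, $\gamma=1/2$ and $D\le3$.*

*(a) For every sufficiently small $\epsilon$, there is such a game with $O(\log^6(1/\epsilon))$ agents in which the algorithm, given at most $c\,\epsilon^{-3}/\log^{21}(1/\epsilon)$ episodes, outputs an $\epsilon$-Nash policy with probability at most $1/4$.*

*(b) For every sufficiently large $T$, there is such a game with $O(\log^6T)$ agents in which the profiles $\pi^{(1)},\dots,\pi^{(T)}$ that the algorithm produces in $T$ episodes have expected average gap at least $c\,T^{-1/3}/\log^7T$.*

*Proof.* An episode contains at most one transition from $s_\circ$, so it can be simulated with one query. Treat $\bar z(\pi)$, for the output $\pi$, as one further query. By Lemmas 5.2 and 5.3, an algorithm with fewer than $K^3/16$ episodes outputs a profile of gap at least $c_2/(Kd^7)$ with probability at least $3/4$. This holds for random keys, hence for some fixed keys. The number of agents is $(d+1)M=O(b^6)$.

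For (a), take the largest $b$ with $c_2/(Kd^7)>\epsilon$. Then $K\gtrsim\epsilon^{-1}/\log^7(1/\epsilon)$. For (b), take the smallest $b$ with $K^3/16>T$, and let the output be a uniformly random iterate. ∎

**Remark 1.** The only decision is made at $s_\circ$. The same bound therefore holds for finite-horizon games, and for normal-form potential games with noisy payoffs. In particular, the exponent $3$ in [22] is optimal.

## 6 Further Discussion and Conclusions

Among bounds that are polynomial in $n,S,A,D$ and $1/(1-\gamma)$, the optimal sample complexity in MPGs is $\tilde\Theta(\epsilon^{-3})$, and the optimal average Nash gap is $\tilde\Theta(T^{-1/3})$. Independent agents attain both.

**Open questions.**

**The other parameters.** We have not optimized the polynomial factors in (3). It remains open whether simultaneous updates can match those of [22], or avoid $D$.

**Learning without resets.** QPG holds the policy fixed during an episode and restarts from $\rho$. We do not know whether $T^{-1/3}$ is attainable in the single-trajectory model of [11].

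**The last iterate.** Theorem 4.3 controls most iterates, but no prescribed one. The optimal last-iterate rate for independent learning remains open. Asymptotic last-iterate convergence with exact gradients is proved in [14].

## A Omitted Materials: Section 3

We use an equivalent description of an iteration. Before the episode, each agent draws $s,t,\sigma$ and independent actions $a,b\sim\pi_i(\cdot|s)$. It sets $c=a$ if $\sigma=1$ and $c=b$ otherwise. It plays $c$ at time $t$ if the state is then $s$, and follows its policy at all other times. The joint law of the episode and the updates is unchanged.

We also use the following *coupling bound*. If two profiles differ by $j$ moves, their episodes can be coupled to agree except with probability $j\theta$. Indeed, each step causes a first disagreement with probability at most $j/N$, and the expected number of steps is $H$. The bound remains true if the same actions are prescribed at some time-state pairs in both episodes.

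*Proof of Lemma 3.1.* Given that the episode reaches $s$ at time $t$ and agent $i$ plays $a$ there, the last reward has mean $Q_i(s,a)/H$. Averaging over $t$ gives

$$G_{isa}=\tfrac\beta2\,\mathbb E\big[\mathbf 1\{t\le\tau,\ s_t=s\}\,r_{i,\tau}\ \big|\ s,\ c=a\big].$$

Hence $|G_{isa}|\le\beta/2$, and the coupling bound gives the sensitivity claim. We also get $\beta\,\mathbb E[Z_i\mid s,a,b]=G_a-G_b$. The triple $(s,a,b)$ has probability $k_ak_b/(SN^2)$, which yields the probability of the move.

By (1),

$$u_e(k)=\kappa\,v^{k+e}(s)\big(Q_i^k(s,a)-Q_i^k(s,b)\big).\tag{4}$$

So $|u_e|\le2\kappa H^2\le\beta$. Truncation and the coupling bound give $|v^{k+e}(s)-v_L^k(s)|\le\gamma^LH+L\theta\le2L\theta$. Multiplying by $2\kappa H=\beta/L$ proves the last claim. ∎

*Proof of Lemma 3.2.* Start an episode at $s$ under the profile $j$. Let $\alpha_j\le\gamma$ be the probability that it returns to $s$. Let $y_j$ be the expected reward of agent $i$ until it returns or stops. Both are affine in $j$, and $|\alpha_{j+1}-\alpha_j|\le1/N$.

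The value from $s$ is $y_j/(1-\alpha_j)$. The value from $\rho$ is a fixed affine function of this, since play before the first visit to $s$ does not depend on $j$. Therefore

$$u_j=\frac{\text{const}}{(1-\alpha_j)(1-\alpha_{j+1})}.$$

If the constant is nonzero, then $u_{j-1}/u_j=(1-\alpha_{j+1})/(1-\alpha_{j-1})\le1+2H/N$. ∎

*Proof of Lemma 3.3.* By (1) and the definition of $D$, a deviation to $\pi_i'$ gains at most

$$DH\sum_s\rho(s)\sum_{a,b}\pi_i'(a|s)\,\frac{(k_b-1)+1}{N}\,\big(Q_i(s,a)-Q_i(s,b)\big)_+ .$$

The summand $+1$ contributes at most $DH\cdot2A\theta$. When $k_b\ge2$, (4) gives $\rho(s)(Q_i(s,a)-Q_i(s,b))_+\le(u_e)_+/\kappa$. So the rest is at most $DHNW/\kappa$. ∎

*Proof of Lemma 3.4.* Fix a line with $M\ge3$, since shorter lines have no moves. Orient it so that all $u_j\ge0$, and set $u_0=u_1$ and $u_{M-1}=u_{M-2}$. Put

$$\nu_j=j(M-1-j),\qquad E=\sum_{j=1}^{M-2}\nu_j(h_{j+1}-\varrho_jh_j)^2 .$$

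The sum of $E/N^2$ over all lines is at most $\mathcal E(h)$. Each point lies on at most $JA$ lines.

For $0\le t\le u_j$, the inequality $2xy\le(1+t)x^2+y^2/(1+t)$ and the bound $\varrho_j\ge1+u_j$ give

$$(h_{j+1}-\varrho_jh_j)^2\ge t(1+u_j)h_j^2-t\,h_{j+1}^2 .$$

So for any weights $0\le w_j\le\nu_ju_j$, $0\le j\le M-1$, which necessarily vanish at both ends,

$$E\ge\sum_{j=1}^{M-1}\big(w_ju_j+w_j-w_{j-1}\big)h_j^2.\tag{5}$$

*First inequality.* Take $w_j=(M-1-j)\phi_j$ with $\phi_j=\min\{ju_j,1\}$. The coefficient in (5) equals

$$(M-1-j)\big(u_j\phi_j+\phi_j-\phi_{j-1}\big)-\phi_{j-1}.$$

If $\phi_j=1$, the second factor is at least $u_j$. Otherwise $ju_j<1$, and Lemma 3.2 gives

$$\phi_j-\phi_{j-1}\ge ju_j-(j-1)(1+2\theta)u_j\ge u_j-2\theta .$$

Since $M\theta\le H$, the coefficient is at least $(M-1-j)u_j-3H$ in both cases. The line contributes exactly $(M-1-j)u_j/N^2$ to $W$ at the point $j$. Divide by $N^2$ and sum over lines.

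*Second inequality.* Put $z_j=\nu_ju_j/M$ and take $w_j=\nu_jz_j/M$. Then $w_ju_j=z_j^2$ and $w_j\le Mz_j=\nu_ju_j$. Since $\nu_{j-1}\le\nu_j+M$,

$$w_{j-1}\le(1+2\theta)(w_j+2z_j+u_j)\le w_j+6Hz_j+2\le w_j+\tfrac12z_j^2+20H^2 .$$

Thus (5) gives $\sum_jz_j^2h_j^2\le2E+40H^2\sum_jh_j^2$.

At the point $j$, the line contributes $(\nu_ju_j+\nu_{j-1}u_{j-1})/N^2\le M(3z_j+2)/N^2$ to $m$. The lines through a given point satisfy $\sum(M/N)^2\le\sum M/N\le J$. By Cauchy–Schwarz,

$$(m-J\theta)^2\le \frac J{N^2}\sum_{\text{lines through the point}}(3z+2)^2 .$$

Multiply by $h^2$, sum over points, and apply the bound for each line. The remaining term satisfies $J^2\theta^2\sum h^2\le J\mathcal N(h)$. ∎

## B Omitted Materials: Section 4

In this appendix the implied constants do not depend on $c_0$.

*Proof of Lemma 4.1.* Let $\varphi(x)=\log\frac{1+x}{1-x}-2x$, so that $2\log\varrho_e=2u_e+\varphi(u_e)$. This function is odd, and $|\varphi^{(j)}(x)|\lesssim|x|^{3-j}$ for $|x|\le1/2$ and $j=0,1,2$. Define

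$$\Delta_{isa}=G_{isa}-\sum_b\pi_i(b|s)G_{isb},\qquad F=2\kappa N\Phi+\sum_{i,s,a}k_{isa}\,\varphi(\Delta_{isa}).$$

By Lemma 3.1, $|\Delta_{isa}|\le\beta$, and one move changes $\Delta_{isa}$ by at most $3\beta\theta$. Also $|\Delta_{isa}|\le2\kappa Hv(s)$ and $\sum_sv(s)=H$. The sum in $F$ is therefore $O(Nn\beta^2\kappa H^2)$. Since $\beta^2H\le1$, the bound on the range of $F$ follows.

Let $Y=\sum_{i,s,a}\pi_i(a|s)\Delta_{isa}^2$. Using $\pi_a\pi_b=q_e+\pi_a/N$ and Lemma 3.1,

$$Y\le\beta\sum_e\pi_a\pi_b|G_a-G_b|\lesssim\beta m .$$

With $\iota$ ranging over all agent-state-action triples,

$$\zeta_e=\big[\varphi(\Delta_a)-\varphi(\Delta_b)-\varphi(u_e)\big]+\sum_\iota(k+e)_\iota\big[\varphi(\Delta_\iota(k+e))-\varphi(\Delta_\iota(k))\big],$$

where the first bracket is evaluated at $k$.

Since $(k+e)_\iota\le2k_\iota$, the sum is $O\big(N\beta\theta(Y+J\beta^2\theta^2)\big)=O(H\beta^2m)$. In the first bracket, replacing $u_e$ by $\Delta_a-\Delta_b$ costs $O(\beta^3\theta)$. Integrating $\varphi''$ over a rectangle gives $|\varphi(x)-\varphi(y)-\varphi(x-y)|\lesssim\beta|xy|$ for $|x|,|y|\le\beta$. Hence

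$$|\zeta_e|\lesssim\beta|\Delta_a\Delta_b|+H\beta^2m .$$

Now $H\beta^2=c_0^2/J$ and $m\le J$, so $|\zeta_e|\lesssim c_0^2$. Finally, $q_e\le\pi_a\pi_b$ and $\sum_eq_e\le J$ give

$$\sum_eq_e\zeta_e^2\lesssim\beta^2Y^2+JH^2\beta^4m^2\lesssim c_0^4m^2/J.\qquad∎$$

*Proof of Lemma 4.2.* Inner products and norms are taken with respect to $\mu$. For small $c_0$, one move changes $F$ by at most $1$. Write

$$\partial_ef(k)=f(k+e)-f(k),\qquad|\nabla f|=\sum_eq_e|\partial_ef|,$$

$$\mathcal D=\sum_{k,e}\mu\, q_e(\partial_ef)^2,\qquad\mathcal Z=\sum_{k,e}\mu\, q_e\zeta_e^2f^2 .$$

By Cauchy–Schwarz, $\big\||\nabla f|\big\|^2\le J\mathcal D$. Put $h=\sqrt\mu f$, $\mathcal E=\mathcal E(h)$ and $\mathcal N=\mathcal N(h)=JA\theta^2\|f\|^2$.

*Step 1: comparison of the forms.* We have

$$h(k+e)-\varrho_eh(k)=\sqrt{\mu(k)}\,\varrho_e\big[\exp(\zeta_e/2)\,\partial_ef+(\exp(\zeta_e/2)-1)f\big].$$

Hence $\mathcal E\lesssim\mathcal D+\mathcal Z$. Lemmas 4.1 and 3.4 give $\mathcal Z\lesssim c_0^4(\mathcal E+\mathcal N)$. For small $c_0$ it follows that $\mathcal E\lesssim\mathcal D+\mathcal N$. Consequently,

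$$\sum_k\mu Wf^2\lesssim\mathcal D+\mathcal N,\qquad\|mf\|^2\lesssim J(\mathcal D+\mathcal N),\qquad\mathcal Z\lesssim c_0^4(\mathcal D+\mathcal N).\tag{6}$$

*Step 2: joint moves.* A *joint move* $\xi$ is a possibly empty set of moves by distinct agents. Put $b_\xi(k)=\prod_{e\in\xi}\lambda q_e(k)$. Let $B_i$ be the matrix with $B_i(k,k+e)=\lambda q_e(k)$ for the moves $e$ of agent $i$, and let $B=\prod_i(I+B_i)$.

The $B_i$ are symmetric, commute, and have row sums at most $p$. So $B$ is symmetric. The Schur test gives $\|B_i\|\le2p$ on $L^2(\mu)$. Since $np\le c_0$, we may assume that $\|B\|\le2$ and $(1+p)^n\le2$. Applying the moves of $\xi$ one agent at a time gives, for every function $g$,

$$\sum_\xi b_\xi(k)\,|g(k+\xi)-g(k)|\le2\lambda\,(B|\nabla g|)(k).\tag{7}$$

Here the agents before the current one are accounted for by $B$, and those after it by the factor $(1+p)^n$.

The agents draw their triples $(s,a,b)$ independently, and $(1+\beta Z_i)/2\le1$. So the joint move $\xi$ has probability at most $b_\xi(k)$. By (7),

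$$\|\mathsf Pf-f\|^2\lesssim\lambda^2J\mathcal D=c_0\lambda\mathcal D.\tag{8}$$

*Step 3: removing the correlations.* Let $e$ be a move of agent $j$, and let $\xi$ be a joint move of agents in $\{1,\dots,j-1\}$. Consider the event that the first $j-1$ agents make exactly the moves $\xi$ and agent $j$ makes $e$. Its probability is

$$\lambda q_e(k)\,b_\xi(k)\,w_{\xi,e}(k),$$

where $w_{\xi,e}(k)\in[0,1]$ is defined as follows. Condition on the agents of $\xi\cup\{e\}$ drawing the corresponding triples. Multiply their factors $(1+\beta Z_i)/2$ by the indicator that the remaining agents before $j$ do not move, and take the expectation.

This definition makes sense for every $k\in\mathcal X$. Under the conditioning, the counts of the agents in $\xi$ matter only through the law of the episode. So the coupling bound gives $|w_{\xi,e}(k-\xi)-w_{\xi,e}(k)|\le|\xi|\theta$ whenever $k-\xi\in\mathcal X$.

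Expand the increment of $f$ one agent at a time, and shift the summation variable by $\xi$. Since $q_e(k-\xi)=q_e(k)$ and $b_\xi(k-\xi)=b_{-\xi}(k)$,

$$\langle f,\mathsf Pf-f\rangle=\lambda\sum_{k,e}q_e(k)\,\partial_ef(k)\sum_\xi(\mu f)(k-\xi)\,b_{-\xi}(k)\,w_{\xi,e}(k-\xi).\tag{9}$$

Terms with $k-\xi\notin\mathcal X$ vanish, because then $b_{-\xi}(k)=0$. We make three successive replacements in the inner sum.

- Replace $(\mu f)(k-\xi)$ by $(\mu f)(k)$. By (7), this costs at most $2\lambda\,(B|\nabla(\mu f)|)(k)$.
- Replace $w_{\xi,e}(k-\xi)$ by $w_{\xi,e}(k)$. This costs at most $\mu|f|\,\theta\sum_\xi|\xi|b_{-\xi}\le2np\,\theta\mu|f|$.
- Replace $b_{-\xi}(k)$ by $b_\xi(k)$. Telescoping the products and using (2), this costs at most $\mu|f|\cdot2\lambda\cdot2J/N\lesssim\theta\mu|f|$.

The inner sum has become $\mu f\sum_\xi b_\xi w_{\xi,e}$. By Lemma 3.1 this equals $\mu f(1+G_a-G_b)/2$, which is within $\theta\mu|f|$ of $\mu f(1+u_e)/2$. Therefore (9) equals

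$$\mathcal M=\frac\lambda2\sum_{k,e}\mu\,q_e(1+u_e)\,f\,\partial_ef$$

up to an error that we now bound.

Lemma 4.1 gives $|\nabla F|\lesssim m+(J\sum_eq_e\zeta_e^2)^{1/2}\lesssim m$. Hence $|\nabla(\mu f)|\lesssim\mu(|\nabla f|+m|f|)$. By the symmetry of $B$ and (6), the error is at most a constant times

$$\lambda^2\big\langle B|\nabla f|,\ |\nabla f|+m|f|\big\rangle+\lambda\theta\big\langle|\nabla f|,|f|\big\rangle\lesssim c_0\lambda(\mathcal D+\mathcal N)+\lambda\sqrt{\mathcal D\mathcal N}.\tag{10}$$

*Step 4: the main term.* Pair the term $(k,e)$ of $\mathcal M$ with the term $(k+e,-e)$. Put

$$\alpha=\mu(k)(1+u_e),\qquad\alpha'=\mu(k+e)(1-u_e)=\alpha\exp\zeta_e .$$

The two summands add up to $q_e\big[-\alpha'(\partial_ef)^2+(\alpha-\alpha')f\,\partial_ef\big]$. We have $\alpha'\ge\mu(k+e)/2$ and $|\alpha-\alpha'|\lesssim\mu(k)|\zeta_e|$. Summing over all $(k,e)$ counts each pair twice, so

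$$\mathcal M\le-\frac\lambda8\mathcal D+O\big(\lambda\sqrt{\mathcal D\mathcal Z}\big).\tag{11}$$

Finally, $\|\mathsf Pf\|^2-\|f\|^2=2\langle f,\mathsf Pf-f\rangle+\|\mathsf Pf-f\|^2$. By (6), (8), (10) and (11), for small $c_0$ this is at most

$$-\frac\lambda4\mathcal D+O\Big(c_0\lambda(\mathcal D+\mathcal N)+\lambda\sqrt{\mathcal D\mathcal N}\Big)\le-\frac\lambda8\mathcal D+O(\lambda\mathcal N).$$

The first inequality in (6) completes the proof. ∎

## C Omitted Materials: Section 5

*Proof of Lemma 5.1.* Write $\bar z=(\bar x,\bar y)$ and let $\mathcal B$ be the ball. Put $\ell=400d$ and $\eta=1/(8\ell)$, so that $r=\eta/1000$. On $\mathcal B$, each of $\psi,\psi_1,\psi_2$ and $\chi_{0.01}(\delta_t)$ is within $\eta/5$ of its value at $\bar z$. A *direction* means a pair $(j,\omega)$ with $|\bar z_j-\omega|\ge1/(200d)$. All rates below hold throughout $\mathcal B$.

If $\delta_t(\bar x)\ge0.005$, there is a direction *toward $E_t$*: take the fixed coordinate of $E_t$ in which $\bar x$ deviates most. It decreases $\delta_t$, $\|x-c_{t-1}\|$ and $\|x-c_t\|$ at rate $1$. It does not increase $\delta_{t\pm1}$, since $E_{t\pm1}$ shares a vertex with $E_t$. If also $\delta_t(\bar x)\le0.3$, it therefore does not decrease $\psi_1$. In the same way, there is a direction toward any vertex at distance at least $0.005$ from $\bar x$.

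Suppose that $\min_t\delta_t(\bar x)\le0.05$. Then $x\in U$ throughout $\mathcal B$. In the maxima defining $R^\pm$, a term with $\delta_t\ge0.2$ has penalty at least $10d$, while consecutive terms differ by at most $2d$ before penalties. So on $\mathcal B$ the maxima can be taken over the fixed set $I=\{t:\delta_t(\bar x)\le0.3\}$. In particular, $R^\pm$ are $(1+100d)$-Lipschitz on $\mathcal B$.

**Claim.** *If $\min_t\delta_t(\bar x)\le0.05$, some direction increases $R^+$ at rate at least $1$ and does not decrease $\psi$. The same holds for $R^-$ if also $\|\bar x-c_0\|\ge0.05$.*

For $R^+$, let $t=\max I$. Then $t<K$, and only the terms $t-1$ and $t$ matter. If $\delta_t(\bar x)\ge0.005$, the direction toward $E_t$ increases both. Otherwise $\psi_1=1$ on $\mathcal B$. The term $t$ is then at least $(t-1)d$, so it attains the maximum. Since $\|\bar x-c_t\|\ge\delta_{t+1}(\bar x)>0.3$, we can move toward $c_t$.

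For $R^-$, let $t=\min I$. If $\delta_t(\bar x)\ge0.005$, the direction toward $E_t$ increases the terms $t$ and $t+1$. Otherwise $\psi_1=1$, and the term $t$ is at least $-td$, so it attains the maximum. We move toward $c_{t-1}$. Its distance from $\bar x$ exceeds $0.3$ if $t\ge2$, and is at least $0.05$ if $t=1$. This proves the claim.

For $z,z'\in\mathcal B$,

$$\begin{aligned}f(z')-f(z)={}&(1-\psi(z))\big(\Lambda(z')-\Lambda(z)\big)+\psi(z)\big(R^+(x')-R^+(x)\big)\\&+\big(\psi(z')-\psi(z)\big)\big(R^+(x')+K-\Lambda(z')\big).\end{aligned}\tag{12}$$

The last factor is at least $K-1$. If $\psi$ is not identically zero on $\mathcal B$, then $\min_t\delta_t(\bar x)\le0.05$ and $y\ge0.7$ on $\mathcal B$. In that case $\Lambda$ and $R^+$ are $\ell$-Lipschitz on $\mathcal B$.

*Case 1: $\psi(\bar z)\ge1-\eta$.* Use the claim for $R^+$. By (12), $f$ increases at rate at least $1-2\eta-2\eta\ell\ge1/2$.

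*Case 2: $\eta<\psi(\bar z)<1-\eta$.* At $\bar z$, both $\psi_1$ and $\psi_2$ exceed $\eta$, and one of them is at most $1-\eta/2$.

If it is $\psi_2$, then $\mathcal B$ lies in the linear part of $\psi_2$, and we increase $y$. If it is $\psi_1$, recall that at most two of the cutoffs $\chi_{0.01}(\delta_t)$ are nonzero. The larger one, with index $t$, lies in $[\eta/2,1-\eta/2]$ at $\bar x$, and the other is at most $1-\eta/2$. So $\mathcal B$ lies in the linear part of the larger cutoff, and we move toward $E_t$.

Either way $\psi$ increases at rate at least $\eta^2$. By (12), $f$ increases at rate at least $\eta^2(K-1)-\ell$. This exceeds $1$ for large $b$, because $K=2^b$ and $\ell=O(b)$.

*Case 3: $\psi(\bar z)\le\eta$.* It suffices to find a direction that increases $\Lambda$ at rate at least $1$ and does not decrease $\psi$. Indeed, either $f=\Lambda$ on $\mathcal B$, or (12) gives the same estimate as in Case 1.

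If $\|\bar x-c_0\|\le0.05$, then points of $\mathcal B$ see only the index $1$, and $R^-=R^0$ there.

- If $\|\bar x-c_0\|<0.005$, then $\psi_1=1$ and $\Lambda=R^0+y$ on $\mathcal B$. Since $\psi_2(\bar y)\le\eta$, we have $\bar y\le0.9$. Increase $y$.
- Otherwise move toward $c_0$. This increases $R^0$ at rate $1$, and decreases neither the last term of $\Lambda$ nor $\psi_1$.

If $\|\bar x-c_0\|>0.05$, then the last term of $\Lambda$ is $-y$ on $\mathcal B$.

- If $\psi\not\equiv0$ on $\mathcal B$, then $\Lambda=R^--y$. Use the claim for $R^-$.
- If $\psi\equiv0$ and $\bar y\ge0.05$, decrease $y$. The rate is at least $1$ because $R^0\ge R^-$.
- If $\psi\equiv0$ and $\bar y<0.05$, then $\Lambda=R^0-y$. Move toward $c_0$. ∎

*Proof of Lemma 5.2.* Apply Lemma 5.1 at $\bar z=\bar z(\pi)$. Some agent in team $j$ plays $1-\omega$ at $s_\circ$ with probability at least $1/(200d)$. Let this agent switch to $\omega$.

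Let $z$ and $z'$ be the random team averages when its action is set to $1-\omega$ and to $\omega$, respectively. Both are within $1/M\le r/2$ of $z(\mathbf a)$. By Hoeffding's inequality, both lie within $r$ of $\bar z$ except with probability

$$2(d+1)\exp\Big(-\frac{Mr^2}{2(d+1)^2}\Big)\le\frac1{20KdM}.$$

The inequality holds for large $C$, since $M=Cd^5$ and $K\le2^d$.

On the good event, $f(z')-f(z)\ge1/(2M)$. Otherwise the difference is at least $-4Kd$. Its expectation is thus at least $1/(4M)$. Since the agents randomize independently, the deviation gains at least

$$\frac1{200d}\cdot\frac1{4M}\cdot\frac1{12Kd}.\qquad∎$$

*Proof of Lemma 5.3.* Put $Q=K^3/16$ and $B=K^2/4$. Let $\sigma_t$ be the first round whose query sees an index at least $t$, or $\infty$ if there is none. For $1\le t<K$, let

$$\mathcal F_t=\{\sigma_{t+1}\le\min(Q,\ \sigma_t+B)\}.$$

We show that $\Pr(\mathcal F_t)\le1/8$.

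Build $f_t$ in the same way as $f$, but from the faces $E_1,\dots,E_t$ only and with $w_t$ replaced by $0$. Then $|f_t|\le2Kd$, and $f_t$ depends only on $w_1,\dots,w_{t-1}$. At a point that sees no index $\ge t$, we have $f=f_t$. At a point that sees no index $>t$, we have $|f-f_t|\le d$, because only the term $t$ of $R^+$ differs. Consider two modified experiments.

*Experiment 0* answers every query using $f_t$. The queries are then independent of $w_t,\dots,w_K$. A query that sees $t'>t$ must have the appropriate register round to $w_{t'-1}$. So in this experiment $\mathcal F_t$ has probability at most $QK2^{-5b}=1/(16K)$.

*Experiment 1* is the same, except in the rounds $\sigma_t,\dots,\sigma_t+B-1$. In these rounds, queries that see no index $>t$ are answered using $f$. This experiment can be coupled with the real one so that the queries agree up to and including round $\min(\sigma_{t+1},\sigma_t+B,Q)$. Hence $\mathcal F_t$ has the same probability in both.

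For fixed keys, Experiments 0 and 1 use different answer distributions in at most $B$ rounds. In those rounds the two means lie in $[-1/2,1/2]$ and differ by at most $1/(4K)$. Bounding relative entropy by $\chi^2$-divergence, each such round contributes at most $1/(12K^2)$. By the chain rule, the relative entropy of the transcripts is at most $1/48$. Pinsker's inequality, averaged over the keys, gives

$$\Pr(\mathcal F_t)\le\frac1{16K}+\frac1{\sqrt{96}}\le\frac18 .$$

If $\sigma_K\le Q$, then at most $Q/B=K/4$ of the differences $\sigma_{t+1}-\sigma_t$ exceed $B$. So at least half of the $K-1$ events $\mathcal F_t$ occur. By Markov's inequality, this has probability at most $1/4$. ∎
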